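\documentclass[10pt, a4paper, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\LA}{\mathfrak{g}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Og}{\mathcal{O}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\opt}[1]{#1^{\star}}
\newcommand{\inprod}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\ddt}{\left.\frac{d}{dt}\right|_{t=0}}
\DeclareMathOperator{\Ad}{Ad}

\title[A Chain Rule Proof of the Robust PMP]{A Chain Rule Proof of the Robust Discrete-Time Pontryagin Maximum Principle on Matrix Lie Groups}
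\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Joshi, Chatterjee and Banavar obtained a Pontryagin maximum principle (PMP) for saddle points of finite-horizon, discrete-time min-max control problems on matrix Lie groups, with convex input sets, no state constraints, and group increments lying in an exponential chart. We give a short, self-contained proof of their theorem. The covectors are defined as derivatives of the cost-to-go of the saddle point inputs, and the necessary conditions then follow from the chain rule. No earlier maximum principle, separation theorem or linearised state equation is used. The proof needs only differentiable data and applies to any finite dimensional Lie group. We conclude with an example on the Heisenberg group, which illustrates the construction and shows that a misprinted time index in the arXiv statement of the theorem has to be corrected.
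\end{abstract}

\maketitle

\section{Introduction}

The Pontryagin maximum principle (PMP) \cite{pontryagin} and its discrete-time counterpart \cite{bolt} describe optimal trajectories by means of a Hamiltonian and a sequence of covectors that evolves backwards in time. When a disturbance acts on the system, one may treat it as a second player who maximises the cost, and ask for a similar description of the saddle points of the resulting game \cite{basar}. In mechanical applications the configuration of the system often lies on a Lie group, and the description should respect this structure.

Joshi, Chatterjee and Banavar \cite{joshi} established such a robust PMP in discrete time on matrix Lie groups. They apply the PMP of Phogat, Chatterjee and Banavar \cite{phogat} once for each player; that result rests in turn on a parametrisation of trajectories and on Boltyanskii's method of tents. They then show by induction that neither abnormal multiplier vanishes, rescale the covectors, and show by a second induction that the two sequences of covectors are negatives of each other.

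Other single-player results could replace \cite{phogat} in this scheme. The PMP on manifolds in \cite{assif} is reduced by the Whitney embedding theorem to a Euclidean PMP, which is again based on tents. The most direct route known to us is through Kipka and Gupta \cite[Theorem~2.2]{kipka}. Even for smooth data, their proof solves the linearised state equation by induction, in terms of products of tangent maps, and then rearranges a double sum to find the covectors. One must afterwards convert their conditions into the exponential coordinates of \cite{joshi}. Products of Jacobians are also the basis of the Euclidean treatment of control problems and games in \cite{corella}. These works cover features, such as state constraints, nonsmooth costs or infinite horizons, that are absent from \cite{joshi} and that we do not address.

In this article we prove the theorem of \cite{joshi} directly, with one misprinted index corrected (Remark~\ref{rem:indices}). We freeze \emph{both} inputs at the saddle point and differentiate the remaining cost with respect to the next state, written in exponential coordinates based at the current one. This simplifies the argument in three ways:
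\begin{itemize}[label=$\circ$, leftmargin=*]
\item The covectors are given by one formula, which does not distinguish between the players. There are no abnormal multipliers to exclude and no two adjoint systems to merge.
\item The Hamiltonian is the linearisation of the remaining cost, so each condition is read off from a single time step. No variation is propagated along the trajectory, and there is no sum to rearrange or to sum by parts.
\item The covector that appears in the Hamiltonian is constructed first. The derivative of the exponential map is therefore never computed or inverted.
\end{itemize}

The underlying idea is classical. Differentiating the cost-to-go of a fixed input sequence goes back at least to Dreyfus \cite{dreyfus}, and is familiar from differential dynamic programming \cite{jacobson} and backpropagation. In Euclidean spaces it is textbook material that the gradient of the cost is an input derivative of the Hamiltonian \cite{bertsekas}. On Lie groups, Boutselis and Theodorou \cite{boutselis} propagate trivialised derivatives of the optimal value function, assumed twice differentiable, and Tran and Leok \cite{tran} obtain discrete gradients from an augmented cost. Our contribution is to arrange the classical idea so that it yields the conditions of \cite{joshi} with almost no calculation.

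Section~\ref{sec:prelim} fixes the notation and states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:example} works out an example on a non-commutative group.

\section{Preliminaries and Statement of Main Result}
\label{sec:prelim}

\subsection{Mathematical Preliminaries}

We write $[r] := \{0,1,\ldots,r\}$ for an integer $r \ge 0$, and $\inprod{\cdot}{\cdot}$ for the pairing of a covector with a vector. Derivatives on vector spaces are denoted by $D$, with a subscript for partial derivatives. For a map $F$ between manifolds, $TF(x)$ is the tangent map at $x$ and $T^*F(x)$ is its dual.

Let $\G$ be a finite dimensional Lie group, for instance a matrix Lie group, with identity $\id$ and Lie algebra $\LA$. Left multiplication by $g$ is denoted by $\Phi_g$. The left-trivialised derivative of a differentiable function $\varphi : \G \to \R$ at $g$ is the covector $\partial_g \varphi(g) := T^*\Phi_g(\id)(T\varphi(g)) \in \LA^*$, that is,
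\[
\inprod{\partial_g\varphi(g)}{v} = \ddt \varphi(g\exp(tv)) \qquad \text{for all } v \in \LA.
\]
The same symbol is used for the partial derivative when $\varphi$ has further arguments. For $s \in \G$, the adjoint map $\Ad_s : \LA \to \LA$ satisfies $s\exp(v)s^{-1} = \exp(\Ad_s v)$; see, e.g., \cite[Chapter~20]{lee}. We use this in the form
\begin{equation}
\exp(tv)\, s = s \exp(t \Ad_{s^{-1}} v).
\label{eq:Ad}
\end{equation}
As in \cite{joshi}, $\Ad_s^*$ denotes the dual of the linear map $\Ad_s$.

\subsection{Problem Definition}

Fix a horizon $N \ge 1$ and an initial state $(g_0,\omega_0) \in \G \times \R^n$. The state evolves according to
\begin{equation}
g_{k+1} = g_k f_1(g_k,\omega_k), \qquad \omega_{k+1} = f_2(g_k,\omega_k,u_k,d_k), \qquad k \in [N-1],
\label{eq:system}
\end{equation}
where
\begin{enumerate}[label=(Sys-\roman*), leftmargin=*]
\item $u_k \in \Uc_k \subset \R^m$ is the control and $d_k \in \Dc_k \subset \R^p$ is the disturbance;
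\item $f_1 : \G\times\R^n \to \G$ is the kinematics and $f_2 : \G\times\R^n\times\R^m\times\R^p \to \R^n$ is the dynamics.
\end{enumerate}
The input sequences $\bu = (u_0,\ldots,u_{N-1})$ and $\bd = (d_0,\ldots,d_{N-1})$ determine the states, so the cost can be regarded as a function of the inputs alone. Given real-valued functions $c_0,\ldots,c_N$, the problem is
\begin{equation}
\min_{\bu \in \prod_k \Uc_k}\ \max_{\bd \in \prod_k \Dc_k} \quad \J(\bu,\bd) := \sum_{k=0}^{N-1} c_k(g_k,\omega_k,u_k,d_k) + c_N(g_N,\omega_N).
\label{eq:problem}
\end{equation}
Let $(\opt{\bu},\opt{\bd})$ be an admissible pair of input sequences, with states $(\opt{g}_k,\opt{\omega}_k)$ and group increments
\[
s_k := f_1(\opt{g}_k,\opt{\omega}_k) = (\opt{g}_k)^{-1}\opt{g}_{k+1}, \qquad k \in [N-1].
\]

\begin{assumption}
\label{assn:data}
The maps $f_1, f_2, c_0,\ldots,c_N$ are differentiable, and the sets $\Uc_k$ and $\Dc_k$ are convex. The exponential map restricts to a diffeomorphism from an open set $\Og \subset \LA$ onto an open set $\exp(\Og) \subset \G$ that contains $s_0,\ldots,s_{N-1}$. We write $\exp^{-1}$ for the inverse of this restriction.
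\end{assumption}

\begin{assumption}
\label{assn:saddle}
The pair $(\opt{\bu},\opt{\bd})$ is a local saddle point of \eqref{eq:problem}. That is,
\[
\J(\opt{\bu},\bd) \le \J(\opt{\bu},\opt{\bd}) \le \J(\bu,\opt{\bd})
\]
for all admissible $\bu$ and $\bd$ sufficiently close to $\opt{\bu}$ and $\opt{\bd}$, respectively.
\end{assumption}

The hypotheses of \cite{joshi} imply both assumptions. There, in addition, the data are smooth, the input sets are compact, and $\G$ is a matrix group of dimension $n$.

\subsection{Main Result}

For $k \in [N-1]$, $\zeta \in \LA^*$ and $\xi \in (\R^n)^*$, and wherever $f_1(g,\omega) \in \exp(\Og)$, the Hamiltonian is
\begin{multline*}
\Ham(k,\zeta,\xi,g,\omega,u,d) := -c_k(g,\omega,u,d) \\ + \inprod{\zeta}{\exp^{-1}(f_1(g,\omega))} + \inprod{\xi}{f_2(g,\omega,u,d)}.
\end{multline*}

\begin{theorem}[{cf.\ \cite[Theorem~2]{joshi}}]
\label{th:main}
Under Assumptions~\ref{assn:data} and~\ref{assn:saddle}, there are covectors $\zeta^k \in \LA^*$ and $\xi^k \in (\R^n)^*$, $k \in [N-1]$, such that, with $\opt{\gamma}_k := (k,\zeta^k,\xi^k,\opt{g}_k,\opt{\omega}_k,\opt{u}_k,\opt{d}_k)$ and
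\begin{equation}
\rho^k := T^*\big(\exp^{-1}\circ\,\Phi_{(\opt{g}_k)^{-1}\opt{g}_{k+1}}\big)(\id)(\zeta^k),
\label{eq:rho}
\end{equation}
the following conditions hold.
\begin{enumerate}[label={\rm (H-\roman*)}, leftmargin=*]
\item \label{H:state} State dynamics, for $k \in [N-1]$:
\[
\opt{g}_{k+1} = \opt{g}_k \exp(D_\zeta\Ham(\opt{\gamma}_k)), \qquad \opt{\omega}_{k+1} = D_\xi\Ham(\opt{\gamma}_k).
\]
\item \label{H:adjoint} Adjoint equations, for $1 \le k \le N-1$:
\[
\xi^{k-1} = D_\omega\Ham(\opt{\gamma}_k), \qquad
\rho^{k-1} = \Ad^*_{\exp(-D_\zeta\Ham(\opt{\gamma}_k))}\rho^k + \partial_g\Ham(\opt{\gamma}_k).
\]
\item \label{H:trans} Transversality relations:
\[
\xi^{N-1} = -D_\omega c_N(\opt{g}_N,\opt{\omega}_N), \qquad \rho^{N-1} = -\partial_g c_N(\opt{g}_N,\opt{\omega}_N).
\]
\item \label{H:saddle} First-order saddle point condition, for $k \in [N-1]$:
\begin{align*}
\inprod{D_u\Ham(\opt{\gamma}_k)}{\tilde{u}} &\le 0 \quad \text{whenever } \opt{u}_k + \tilde{u} \in \Uc_k,\\
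\langle D_d\Ham(\opt{\gamma}_k),\, \tilde{d}\,\rangle &\ge 0 \quad \text{whenever } \opt{d}_k + \tilde{d} \in \Dc_k.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:indices}
The arXiv version of \cite{joshi} prints $(\opt{g}_{k-1})^{-1}\opt{g}_k$ in place of $(\opt{g}_k)^{-1}\opt{g}_{k+1}$ in \eqref{eq:rho}. This is a misprint: the result on which that paper relies, \cite[Theorem~2.5]{phogat}, has the index used here. The two formulas agree on commutative groups, but Section~\ref{sec:example} shows that the theorem is false in general with the printed index. We have also adjusted the ranges of $k$ so that nothing indexed by $-1$ or $N+1$ occurs, and so that \ref{H:saddle} includes the last stage.
\end{remark}

\subsection{Specialisation to Euclidean Spaces}

Since $n$ need not equal $\dim\G$, we may take $\G = \{\id\}$. The variables $g$, $\zeta$ and $\rho$ then disappear, and Theorem~\ref{th:main} becomes \cite[Corollary~1]{joshi}.

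\begin{corollary}
Consider \eqref{eq:problem} for a system $\omega_{k+1} = f_2(\omega_k,u_k,d_k)$ on $\R^n$, with differentiable data and convex input sets, and let $\Ham := -c_k + \inprod{\xi}{f_2}$. At any local saddle point there are covectors $\xi^0,\ldots,\xi^{N-1}$ that satisfy \ref{H:saddle} and the equations for $\omega$ and $\xi$ in \ref{H:state}--\ref{H:trans}.
\end{corollary}

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

The proof has three steps.
\begin{enumerate}[label=(\textit{Step}-\roman*), leftmargin=*]
\item \label{step:i} \textbf{Construction:} Define the covectors as derivatives of the cost-to-go.
\item \label{step:ii} \textbf{Variation of the state:} Differentiate the recursion for the cost-to-go.
\item \label{step:iii} \textbf{Variation of the inputs:} Change one input at one instant.
\end{enumerate}
Throughout, $\opt{x}_k := (\opt{g}_k,\opt{\omega}_k)$ and $\opt{z}_k := (\opt{g}_k,\opt{\omega}_k,\opt{u}_k,\opt{d}_k)$.

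\subsection{\ref{step:i} Construction}

Let $-V_k(g,\omega)$ be the cost incurred from time $k$ onwards when the system starts at $(g,\omega)$ and is driven by the fixed inputs $\opt{\bu}$ and $\opt{\bd}$. Thus $V_N = -c_N$ and
\begin{equation}
V_k(g,\omega) = -c_k(g,\omega,\opt{u}_k,\opt{d}_k) + V_{k+1}\big(g f_1(g,\omega),\, f_2(g,\omega,\opt{u}_k,\opt{d}_k)\big).
\label{eq:V}
\end{equation}
No optimisation occurs in \eqref{eq:V}, so each $V_k$ is differentiable, being built from differentiable maps by sums and compositions. For $k \in [N-1]$ define $W_k : \LA\times\R^n \to \R$ and the covectors by
\begin{equation}
W_k(a,\omega) := V_{k+1}(\opt{g}_k\exp(a),\omega), \qquad (\zeta^k,\xi^k) := DW_k\big(\exp^{-1}(s_k),\opt{\omega}_{k+1}\big).
\label{eq:covectors}
\end{equation}

We apply the chain rule to \eqref{eq:covectors} twice. First, for $h \in \G$ near $\id$ we have $V_{k+1}(\opt{g}_{k+1}h,\omega) = W_k(\exp^{-1}(s_k h),\omega)$. Differentiating at $(h,\omega) = (\id,\opt{\omega}_{k+1})$ and using \eqref{eq:rho} gives
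\begin{equation}
\partial_g V_{k+1}(\opt{x}_{k+1}) = \rho^k, \qquad D_\omega V_{k+1}(\opt{x}_{k+1}) = \xi^k.
\label{eq:gradient}
\end{equation}
Second, put
\[
Q_k(g,\omega,u,d) := -c_k(g,\omega,u,d) + V_{k+1}\big(\opt{g}_k f_1(g,\omega),\, f_2(g,\omega,u,d)\big),
\]
in which the factor to the left of $f_1$ is held at $\opt{g}_k$. Near $\opt{z}_k$ we have $Q_k = -c_k + W_k(\exp^{-1}\circ f_1, f_2)$. Replacing $W_k$ here by its derivative $(\zeta^k,\xi^k)$ produces exactly the Hamiltonian. Hence
\begin{equation}
Q_k \text{ and } \Ham(k,\zeta^k,\xi^k,\cdot) \text{ have the same derivative at } \opt{z}_k.
\label{eq:key}
\end{equation}

\subsection{\ref{step:ii} Variation of the State}

The Hamiltonian is affine in $(\zeta,\xi)$, with $D_\zeta\Ham(\opt{\gamma}_k) = \exp^{-1}(s_k)$ and $D_\xi\Ham(\opt{\gamma}_k) = f_2(\opt{z}_k)$. So \ref{H:state} restates \eqref{eq:system}. Since $V_N = -c_N$, condition \ref{H:trans} is \eqref{eq:gradient} for $k = N-1$.

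Now let $1 \le k \le N-1$. We differentiate \eqref{eq:V} at $\opt{x}_k$, using \eqref{eq:gradient} on the left and \eqref{eq:key} on the right. The derivative in $\omega$ is
\[
\xi^{k-1} = D_\omega Q_k(\opt{z}_k) = D_\omega\Ham(\opt{\gamma}_k).
\]
The variable $g$ enters the right side of \eqref{eq:V} as the factor to the left of $f_1$, and as an argument of $c_k$, $f_1$ and $f_2$. The derivative is the sum of these two contributions, and the second is $\partial_g Q_k(\opt{z}_k)$. So, for every $v \in \LA$,
\begin{align*}
\inprod{\rho^{k-1}}{v} &= \ddt V_{k+1}\big(\opt{g}_k\exp(tv)s_k,\,\opt{\omega}_{k+1}\big) + \inprod{\partial_g Q_k(\opt{z}_k)}{v}\\
&= \big\langle \rho^k,\, \Ad_{s_k^{-1}}v\big\rangle + \inprod{\partial_g\Ham(\opt{\gamma}_k)}{v},
\end{align*}
where the last line uses \eqref{eq:Ad}, $\opt{g}_k s_k = \opt{g}_{k+1}$, \eqref{eq:gradient} and \eqref{eq:key}. As $s_k^{-1} = \exp(-D_\zeta\Ham(\opt{\gamma}_k))$, this proves \ref{H:adjoint}.

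\subsection{\ref{step:iii} Variation of the Inputs}

Fix $k \in [N-1]$ and replace $(\opt{u}_k,\opt{d}_k)$ by $(u,d)$, keeping all other inputs. The states up to time $k$ do not change, so the total cost is
\begin{equation}
\sum_{j<k} c_j(\opt{z}_j) - Q_k(\opt{x}_k,u,d).
\label{eq:cost}
\end{equation}
Let $\opt{u}_k + \tilde{u} \in \Uc_k$ and $\opt{d}_k + \tilde{d} \in \Dc_k$. By convexity, $\opt{u}_k + t\tilde{u}$ and $\opt{d}_k + t\tilde{d}$ are admissible for $t \in [0,1]$. Assumption~\ref{assn:saddle} and \eqref{eq:cost} therefore give, for all small $t > 0$,
\[
Q_k(\opt{x}_k,\opt{u}_k + t\tilde{u},\opt{d}_k) \le Q_k(\opt{z}_k) \le Q_k(\opt{x}_k,\opt{u}_k,\opt{d}_k + t\tilde{d}).
\]
Subtract $Q_k(\opt{z}_k)$, divide by $t$ and let $t \downarrow 0$. By \eqref{eq:key}, the result is \ref{H:saddle}. This completes the proof. \qed

\begin{remark}
Assumption~\ref{assn:saddle} was used only in \ref{step:iii}, and only for deviations at a single instant. Without it, \eqref{eq:key} and \eqref{eq:cost} still give
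\[
D_{u_k}\J(\opt{\bu},\opt{\bd}) = -D_u\Ham(\opt{\gamma}_k), \qquad D_{d_k}\J(\opt{\bu},\opt{\bd}) = -D_d\Ham(\opt{\gamma}_k).
\]
One Hamiltonian thus serves both players because they differentiate the same function $\J$.
\end{remark}

\section{Example}
\label{sec:example}

Let $\G$ be the Heisenberg group of $3\times3$ upper triangular matrices with unit diagonal. We identify $\LA$, and hence $\LA^*$, with $\R^3$ through
\[
\sigma(a,b,c) := \begin{pmatrix} 0 & a & c\\ 0 & 0 & b\\ 0 & 0 & 0\end{pmatrix}.
\]
Then $\exp\sigma(a,b,c) = \id + \sigma(a,b,c+ab/2)$, so we may take $\Og = \LA$. Let $N = 2$, $n = 3$, $\Uc_k = \Dc_k = [-1,1]$, $(g_0,\omega_0) = (\id,0)$, and
\begin{align*}
f_1(g,\omega) &= \exp\sigma(\omega), & f_2(g,\omega,u,d) &= (1,\,u+d,\,0),\\
c_0 = c_1 &= u^2 - d^2, & c_2(g,\omega) &= g_{23} - 2g_{13},
\end{align*}
where $g_{ij}$ are the entries of $g$. Every trajectory has $g_1 = \id$ and $g_2 = \exp\sigma(1,u_0+d_0,0)$, and so has zero terminal cost. Therefore $\J = u_0^2 + u_1^2 - d_0^2 - d_1^2$, and $\opt{\bu} = \opt{\bd} = 0$ is a global saddle point. All hypotheses of \cite{joshi} hold.

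The Hamiltonian is
\[
\Ham = -u^2 + d^2 + \inprod{\zeta}{\omega} + \xi_1 + \xi_2(u+d),
\]
where $\xi_i$ are the components of $\xi$. Conditions \ref{H:adjoint} and \ref{H:saddle} require
\begin{equation}
\xi^0 = \zeta^1 \qquad\text{and}\qquad \xi^0_2 = 0,
\label{eq:example}
\end{equation}
the latter because $\opt{u}_0 = 0$ is an interior point of $\Uc_0$. In our construction, $W_1(\sigma(a,b,c),\omega) = -b + 2c + ab$. Differentiating at $(a,b,c) = (1,0,0)$ gives $\zeta^1 = (0,0,2)$, in agreement with \eqref{eq:example}.

On the other hand, $\opt{g}_2\,\sigma(a,b,c) = \sigma(a,b,b+c)$, so \ref{H:trans} forces $\rho^1 = (0,1,2)$. Suppose that \eqref{eq:rho} were written with $(\opt{g}_{k-1})^{-1}\opt{g}_k$. Since $(\opt{g}_0)^{-1}\opt{g}_1 = \id$ and the tangent map of $\exp^{-1}$ at $\id$ is the identity, we would get $\zeta^1 = \rho^1 = (0,1,2)$. This contradicts \eqref{eq:example}, so the correction in Remark~\ref{rem:indices} is necessary.

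\end{document}
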